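# SUFFICIENT SO FAR—BUT FOR HOW LONG? THE HORIZON OF SHARED FORENSIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Images reach a forensic detector through chains of processing operations, and history covers only short chains. Suppose an $r$-dimensional space of $d$-dimensional features preserves optimal AUROC on every chain up to length $L$. How large must $L$ be to guarantee that it does so forever? We call this length the *horizon* and determine its growth in the linear-Gaussian model of open-world forensics. With lossless mixing alone, or additive noise alone, the horizon is exactly $r$. With both, it is $(\Theta(d/r))^{r}$, and one repeated operation attains this order. If operations may also discard directions, it is $(\Theta(d/r))^{2r+1}$, attained by two operations. In both constructions, the first failure takes the space from exact optimality to nearly chance. Past moments determine all future decisions from chains of length $O(d^2)$, whereas past optimal rules need length $2^{\Theta(d)}$. Finally, when operations have adjustable strengths, the horizon is at most $2rd$. In that case, $r+1$ random chains per source identify the smallest shared space or prove that its dimension exceeds $r$.

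## 1 INTRODUCTION

A forensic detector rarely sees a generator's direct output. Images are resized, compressed, recaptured and forwarded, often many times (Li et al., 2025). A representation learned from history must therefore serve chains that history did not contain.

Anonymous (2027) model this setting with Gaussian sources and noisy linear processing. They prove *shared-space sufficiency*: a space containing the class contrasts preserves optimal AUROC if its projector commutes with every covariance and processing matrix. They also show that two separately harmless changes can be harmful together, and that optimal past decisions can omit information needed later. However, the commutation condition is only sufficient, and it concerns matrices the detector does not observe. What history can show is that a space has been sufficient so far.

We ask when sufficiency so far implies sufficiency forever. A finite test length always exists, and it does not depend on the number of sources or operations. *Its size depends sharply on how processing loses information.*

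The paper contributes three results.

- **Sharp horizons.** We prove upper and lower bounds with matching exponents: $r$ for invertible maps with noise, and $2r+1$ in general. Mixing alone and noise alone each have horizon exactly $r$ (Section 3.2).
- **Rules against moments.** Exact posteriors on all chains up to an exponential length can leave a learner near chance even with almost $d/2$ current labels. Moments on chains of quadratic length need no current labels (Section 3.3).
- **A short test.** For operations with adjustable strength, a few random chains of polynomial length settle sufficiency for all chains (Section 4).

## 2 Related Work

**Sufficient linear representations.** Linear sufficiency for given Gaussian populations is classical (Peters et al., 1978; Cook & Yin, 2001). Our model, the shared-space question and the rule-memory learner come from Anonymous (2027). Their label separation uses two historical distributions. Ours uses every chain below an exponential length, and the same two operations generate both past and future. The horizon is a length complexity in the sense of Chen et al. (2025), who treat automata, grammars and transformer programs. We know of no earlier study of it for sufficient spaces.

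**Independence over time.** The closest work is Aghamov et al. (2025), on conditional independence in dynamic Bayesian networks with $d$ variables. For graphical independence, they give a transition system with $2^{O(d^2)}$ states and an example of period $\exp\Theta(\sqrt{d\log d})$. They also obtain hardness from unary automata intersection. Our lower bounds and hardness proof share their device of placing periodic links in series. Their example separates two named variables. Sufficiency requires the label to be conditionally independent of *all* discarded features, including those that keep time. Our constructions meet this requirement and match our upper bounds, with worst case $2^{\Theta(d)}$.

**Shortest counterexamples.** Bounding a shortest witness by a rank goes back to Schützenberger (1961). Frankl (1982) combines such triangular arguments with exterior powers. The general monomial lifting for affine programs (Müller-Olm & Seidl, 2004) applies to our problem. It gives order $d^{2r+2}$ for fixed $r$, and $2^{O(d\log d)}$ overall. We improve both, and find a smaller exponent for invertible maps. Section 4 adapts the dimension argument for groups generated by irreducible varieties (Borel, 1991, §2.2).

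## 3 Learning Shared Spaces from Short Chains

### 3.1 Setting and Objective

**Sources and chains.** The label $y\in\{-1,+1\}$ is balanced. A source $g$ produces $X\mid y\sim\mathcal N(y\theta_g,\Sigma_g)$ in $\mathbb R^d$, with $\Sigma_g\succ0$. An operation $e$ replaces $X$ by $T_eX+\xi$, with fresh noise $\xi\sim\mathcal N(0,\Gamma_e)$:

$$(\theta,\Sigma)\longmapsto\big(T_e\theta,\;T_e\Sigma T_e^\top+\Gamma_e\big).\tag{1}$$

We require $T_eT_e^\top+\Gamma_e\succ0$, so covariances stay positive definite. Label-independent offsets do not affect sufficiency and are omitted. A *system* is a set of sources and operations. A *chain* $w=e_1\cdots e_L$, with $L\ge0$, applies operations from left to right. A source and a chain form a *world*.

**Sufficiency.** A world with moments $(\theta,\Sigma)$ has posterior log-odds $2\beta^\top x$, where $\beta=\Sigma^{-1}\theta$ is its *slope*. The best AUROC from the projection onto a subspace $\mathcal S$ is

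$$\mathcal A_{\mathcal S}=\Phi(\sqrt2\,s_{\mathcal S}),\qquad s_{\mathcal S}=\max_{0\ne v\in\mathcal S}\frac{v^\top\theta}{\sqrt{v^\top\Sigma v}}.\tag{2}$$

It equals the full-feature optimum $\mathcal A^*$ exactly when $\beta\in\mathcal S$ (Anonymous, 2027, Lemma 10). We then call $\mathcal S$ *sufficient*; otherwise it *fails*.

**The horizon.** Fix $1\le r<d$ and a class of systems. Its horizon is the least $L$ with the following property. In every system of the class, an $r$-dimensional space sufficient for all chains of length at most $L$ is sufficient for all chains. Equivalently, the horizon is the greatest possible length of a shortest failing chain.

We write $H_{\rm all}(d,r)$ for the horizon of all systems, $H_{\rm inv}$ when every $T_e$ is invertible, and $H_{\rm one}$ when there is a single operation.

### 3.2 Two Sharp Exponents

Each term of Equation 1 is easy to test separately.

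**Proposition 1** (Mixing alone and noise alone)**.** *Systems with every $\Gamma_e=0$ have horizon exactly $r$. So do systems with every $T_e=I$.*

Combining the two changes the answer.

**Proposition 2** (The horizon of a shared space)**.** *For all $1\le r<d$,*

$$H_{\rm all}<\sum_{k=0}^{r}\binom d{k+1}\binom dk,\qquad H_{\rm inv}<\binom{2d}{r},\qquad H_{\rm one}<\binom{2d}{r}+d.\tag{3}$$

*Conversely, for every $\varepsilon>0$ there are single-source systems and $r$-dimensional spaces $\mathcal S$ as follows.*

*(a) If $m=\lfloor(d-1)/r\rfloor\ge2$, one operation with invertible $T$ gives a shortest failing chain of length $m^r-1$.*

*(b) If $m=\lfloor(d-r-1)/(2r+1)\rfloor\ge2$, two operations give a shortest failing chain of length $m^{2r+1}$.*

*On these failing chains, $\mathcal A^*\ge1-\varepsilon$ and $\mathcal A_{\mathcal S}\le\frac12+\varepsilon$. In particular, for $d\ge5r+3$,*

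$$\Big(\frac d{3r}\Big)^{r}\le H_{\rm inv},\,H_{\rm one}\le\Big(\frac{9d}r\Big)^{r},\qquad\Big(\frac d{5r}\Big)^{2r+1}\le H_{\rm all}\le\Big(\frac{3d}r\Big)^{2r+1}.\tag{4}$$

Thus a single linear detector can be exactly optimal on all chains up to length of order $d^3$ and then fail. No higher order is possible. Maximized over $r$, each of the three horizons is $2^{\Theta(d)}$. Appendices A and B prove both propositions.

**Where the exponents come from.** Failure means that a determinant formed from $\theta$ and $r$ covariance columns is nonzero. Each covariance entry carries two coordinate indices, and $\theta$ carries one, giving $2r+1$. Invertible maps let us transport the test back to the source. It then depends only on an $r$-dimensional subspace of $\mathbb R^{2d}$. The lower bounds attach a rotating block, or *clock*, to each available index. Failure occurs only when all clocks align.

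The same construction limits any attempt to turn the commutation condition into an efficient characterization.

**Corollary 1** (Hardness)**.** *Given a finite rational system and a coordinate subspace, deciding whether the subspace is sufficient for all chains is PSPACE-hard.*

### 3.3 Past Rules and Past Moments

A *moment memory of depth $L$* stores $(\theta,\Sigma)$ for every world with chain length at most $L$. A *rule memory of depth $L$* stores the exact posteriors of those worlds. Both are indexed by source and chain. Neither contains the processing matrices.

**Proposition 3** (Rules need exponentially deeper history)**.**

*(a) Moment memory of depth $1+d(d+3)/2$ determines the optimal rule of every world.*

*(b) Rule memory of depth $16^d$ does so too.*

*(c) Let $d\ge10$, $\varepsilon>0$ and $N=2^{2\lfloor d/10\rfloor+1}$. There is a family of single-source, two-operation systems with identical rule memories of depth $N-1$. On one specified chain of length $N$, every member has $\mathcal A^*\ge1-\varepsilon$. Any learner given the family, this memory and at most $d/2-5$ labeled examples from that chain has expected AUROC at most $\frac12+\varepsilon$ on some member.*

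The learner in (c) may fit any measurable score. As in Anonymous (2027), it has no additional unlabeled data. At $d=1024$, moments to depth $525{,}825$ determine every future rule. Rules to depth $2^{205}-1$, together with $507$ labels, can leave the learner near chance. Appendix C gives the proof.

## 4 METHODOLOGY

Many operations, such as blur and added noise, have a strength that can be reduced continuously to zero. This structure permits a short test.

### 4.1 Adjustable Operations

A system is *tunable* if its operations form families $(T_e(t),\Gamma_e(t))$, $t\in[0,1]$. Each family is real-analytic on a neighborhood of $[0,1]$ and equals $(I,0)$ at $t=0$. An example is $(\exp(tA),t\Gamma)$. Each step of a chain may use any family at any strength.

**Proposition 4** (Tunable horizon)**.** *The horizon of tunable systems satisfies*

$$\max\{r,d-r\}\le H_{\rm tun}(d,r)\le2rd.$$

### 4.2 Identifying the Shared Space

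Suppose there are finitely many sources and $F$ families. Form the schedule that repeats $1,2,\dots,F$ a total of $2rd$ times. For each source, draw $r+1$ chains on this schedule, with all strengths independent and uniform on $[0,1]$. Let $\widehat{\mathcal S}$ be the span of the resulting optimal slopes.

**Corollary 2** (Random chains suffice)**.** *With probability one, the following holds. If $\dim\widehat{\mathcal S}\le r$, then $\widehat{\mathcal S}$ is the smallest space sufficient for all sources, chains and strengths. Otherwise no such space of dimension at most $r$ exists.*

The procedure uses only past optimal rules and assumes no commutation. Appendix D proves both statements.

## 5 Numerical Comparison

Table 1 evaluates the bounds at $d=256$ and $r=3$. These are the projected dimension and retained rank of the generalized-eigenvector reference in Anonymous (2027, Table 22). The entries are worst-case values from our formulas. We ran no image experiments.

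Table 1: **Horizons by type of processing.**

| Operations | Horizon for fixed $r$ | Lower bound | Upper bound |
|---|---|---|---|
| Mixing alone, or noise alone | $r$ | 3 | 3 |
| Tunable | $\Theta(d)$ | 253 | 1,536 |
| Invertible maps, or one operation | $\Theta(d^r)$ | 614,124 | $2.3\times10^{7}$ |
| Unrestricted | $\Theta(d^{2r+1})$ | $7.8\times10^{10}$ | $4.9\times10^{14}$ |

## 6 Conclusion

Chains of bounded length can always certify a shared space for all future chains. The required length ranges from $r$ to $(\Theta(d/r))^{2r+1}$, depending on how processing loses information. Retaining moments, or varying the processing strength, avoids the exponential cases.

The guarantees concern exact population quantities. Approximate sufficiency has no analogous horizon, since a small rotation can move the slope arbitrarily slowly. The collapses to chance use large nuisance variances. We leave open the constants in the bases of Equation 4 and a factor of order $r$ in Proposition 4.

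## A Upper Bounds on the Horizon

It suffices to treat one source $(\theta,\Sigma)$ at a time. A chain $w$ acts as a single operation $(T_w,\Gamma_w)$; write $(\theta_w,\Sigma_w)$ for the resulting moments. Let the columns of $U\in\mathbb R^{d\times r}$ span $\mathcal S$. Since $\Sigma_wU$ has rank $r$, sufficiency holds exactly when all the minors

$$f_I(w)=\det\big[\,\Sigma_wU\mid\theta_w\,\big]_{I},\qquad |I|=r+1,\tag{5}$$

vanish. The subscript $I$ selects rows.

**Lemma 1** (Rank bounds length)**.** *Suppose each $f_I$ factors as $f_I(w'w'')=\langle\phi(w'),\psi(w'')\rangle$ with vectors in $\mathbb R^D$. Then a shortest failing chain has length less than $D$.*

*Proof.* Let $e_1\cdots e_L$ be a shortest failing chain, and choose a minor $f_I$ that is nonzero on it. Consider the matrix with entries $f_I(e_1\cdots e_i\,e_{j+1}\cdots e_L)$ for $0\le i,j\le L$. Its diagonal is nonzero. Entries with $i<j$ come from shorter chains and vanish. Its rank is therefore $L+1$, and the factorization bounds this by $D$. □

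### A.1 Unrestricted Operations

Let $\mathcal F$ be the span of the functions

$$(\theta,\Sigma)\mapsto\det[\Sigma_{J,K}\mid\theta_J],\qquad |J|=k+1,\quad|K|=k,\quad0\le k\le r.$$

Its dimension is at most the sum in Equation 3. For a fixed suffix $w''$,

$$f_I(w'w'')=\det[A\Sigma_{w'}B+C\mid A\theta_{w'}],\qquad A=(T_{w''})_I,\quad B=T_{w''}^\top U,\quad C=(\Gamma_{w''}U)_I.$$

Expand multilinearly in the first $r$ columns. In each term, apply Laplace expansion along the columns taken from $C$. This gives a linear combination of determinants

$$\det\big(A'\,[\Sigma_{w'}\mid\theta_{w'}]\,\operatorname{diag}(B',1)\big),$$

where $A'$ consists of $k+1$ rows of $A$ and $B'$ of $k$ columns of $B$. By Cauchy–Binet, each is a function in $\mathcal F$ evaluated at $(\theta_{w'},\Sigma_{w'})$. The coefficients do not depend on $w'$. Lemma 1 applies with $D=\dim\mathcal F$.

### A.2 Invertible Maps

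Define

$$Z_w=\begin{pmatrix}T_w^\top U\\ T_w^{-1}\Gamma_wU\end{pmatrix}\in\mathbb R^{2d\times r},\qquad M_e=\begin{pmatrix}T_e^\top&0\\ T_e^{-1}\Gamma_e&T_e^{-1}\end{pmatrix}.\tag{6}$$

The identities $T_{ew}=T_wT_e$ and $\Gamma_{ew}=T_w\Gamma_eT_w^\top+\Gamma_w$ give $Z_{ew}=M_eZ_w$. Moreover,

$$T_w^{-1}[\Sigma_wU\mid\theta_w]=\big[(\Sigma\;\;I_d)Z_w\mid\theta\big].\tag{7}$$

We may therefore test sufficiency with the maximal minors of Equation 7 in place of Equation 5. Each is alternating and multilinear in the columns of $Z_w$, so it is a linear functional of $\bigwedge^rZ_w\in\bigwedge^r\mathbb R^{2d}$. Prefixes act linearly on this space. Lemma 1, applied to these minors, gives $H_{\rm inv}<\binom{2d}r$. The argument uses $\Sigma_w\succ0$, but it does not use $\Gamma_e\succeq0$.

### A.3 One Operation

Let $(\theta_n,\Sigma_n)$ be the moments after $n$ applications of $(T,\Gamma)$. The map $T$ is invertible on $\operatorname{range}(T^d)$. Choose an invertible $T'$ that agrees with it there. Then $T'T^n=T^{n+1}$ and $\theta_{n+1}=T'\theta_n$ for $n\ge d$.

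The differences $\Delta_n=\Sigma_{n+1}-\Sigma_n=T^n\Delta_0(T^n)^\top$ satisfy $\Delta_{n+1}=T'\Delta_nT'^\top$ for $n\ge d$. Hence $\Gamma'=\Sigma_{n+1}-T'\Sigma_nT'^\top$ is constant for $n\ge d$. Applying Appendix A.2 to the source $(\theta_d,\Sigma_d)$ and the pair $(T',\Gamma')$ completes Equation 3.

### A.4 Proof of Proposition 1

From now on, $p_0,p_1,\dots$ denote orthonormal vectors, and $E_j=\operatorname{span}(p_0,\dots,p_j)$.

**Lemma 2** (Tridiagonal systems)**.** *Let $B$ act on $E_r$ by a tridiagonal matrix with nonzero subdiagonal entries. Then $p_0\notin BE_{r-1}$.*

*Proof.* If the last nonzero coordinate of $x\in E_{r-1}$ has index $j$, then coordinate $j+1$ of $Bx$ is nonzero. □

**Mixing alone.** If $\Gamma_e=0$, then $T_e$ is invertible and $\beta_{we}=T_e^{-\top}\beta_w$. Assume $\theta\ne0$, since otherwise nothing fails. Let $V_j$ be the span of the slopes at lengths at most $j$. If $V_r\subseteq\mathcal S$, then $1\le\dim V_0\le\dots\le\dim V_r\le r$. Thus $V_j=V_{j+1}$ for some $j<r$. This space is invariant under every $T_e^{-\top}$, so it contains all slopes.

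For tightness, take $\theta=p_0$, $\Sigma=I$ and $\mathcal S=E_{r-1}$. The cyclic shift of $p_0,\dots,p_r$ first causes failure at length $r$.

**Noise alone.** Here $\Sigma_w=\Sigma+\sum_en_e\Gamma_e$, where $n_e$ counts occurrences of $e$. Each $f_I$ is a polynomial of degree at most $r$ in these counts. Its coefficients in the basis $\prod_e\binom{n_e}{k_e}$ are finite differences that use only points with $\sum_en_e\le r$. If $f_I$ vanishes at those points, it vanishes identically.

For tightness, use the same source and space with $\Gamma_j=(p_{j-1}+p_j)(p_{j-1}+p_j)^\top$, $1\le j\le r$. If a chain omits operation $j$, its covariance preserves $E_{j-1}$, so its slope lies in $\mathcal S$. A chain using each operation once fails by Lemma 2. □

## B Lower Bounds on the Horizon

Any unused coordinates below hold independent standard noise and are left unchanged by all operations.

**Lemma 3** (Clocks)**.** *For $m\ge2$, there are a unit vector $p\in\mathbb R^m$ and orthogonal matrices $R_1,R_2,\dots$ such that*

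$$R_i^np=\pm p\ \text{ if } m^i\mid n,\qquad p^\top R_i^np=0\ \text{ if } m^{i-1}\mid n\text{ and }m^i\nmid n.$$

*Proof.* Let $J$ consist of the $m$ numbers from $-(m-1)/2$ to $(m-1)/2$ in unit steps. Identify $\mathbb R^m$ isometrically with $\{z\in\mathbb C^J:z_{-j}=\bar z_j\}$. Let $p$ have all entries $m^{-1/2}$, and let $R_i$ multiply $z_j$ by $\exp(2\pi\sqrt{-1}\,j/m^i)$.

For $n=km^{i-1}$, the multipliers of $R_i^n$ are $\exp(2\pi\sqrt{-1}\,jk/m)$. If $m\mid k$, they all equal the same sign. Otherwise they form a geometric progression with sum zero. □

### B.1 One Invertible Operation

**Construction.** Work in $\mathbb R\oplus(\mathbb R^m)^r$. Let $p_0$ span the first summand, and let $p_j$ be the copy of $p$ in block $j$. Put $N=m^r$, $R=1\oplus R_1\oplus\dots\oplus R_r$, and

$$Q=I+\frac1N\sum_{j=1}^r(p_{j-1}+p_j)(p_{j-1}+p_j)^\top,\qquad\lambda=(1+4/N)^{-1/2}.$$

The operation is $T=\lambda R$, $\Gamma=Q^{-1}-TQ^{-1}T^\top$. Since $\lambda^2I\preceq Q^{-1}\preceq I$, we have $\Gamma\succeq0$. For parameters $\mu,\sigma>0$, set

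$$\theta_n=\mu\lambda^{n-N}p_0,\qquad\Sigma_n=Q^{-1}+\sigma^2\lambda^{2(n-N)}\sum_{i=1}^r(R^np_i)(R^np_i)^\top.\tag{8}$$

The operation sends world $n$ to world $n+1$. Take world $1$ as the source and $\mathcal S=QE_{r-1}$.

**Sufficiency for $1\le n<N$.** Let $j\le r$ be least with $m^j\nmid n$. For $i<j$, Lemma 3 gives $R^np_i=\pm p_i\in E_{j-1}$. For $i\ge j$, the vector $R^np_i$ is orthogonal to $E_j$. This follows from Lemma 3 when $i=j$, and from the block structure when $i>j$.

Since $QE_{j-1}\subseteq E_j$, Equation 8 gives $\Sigma_nQE_{j-1}\subseteq E_{j-1}$. Equality holds by invertibility. As $\theta_n\in E_{j-1}$, the slope lies in $QE_{j-1}\subseteq\mathcal S$.

**Collapse at $n=N$.** For every $n\le N$, the score $p_0^\top x$ has mean contrast at least $\mu$ and variance at most one. Hence $\mathcal A^*\ge\Phi(\sqrt2\mu)$.

We have $\mathcal S\subseteq E_r$, and $p_0\notin\mathcal S$ by Lemma 2. So there is $c>0$, independent of $\mu$ and $\sigma$, with $\sum_{i=1}^r(p_i^\top v)^2\ge c^2\|v\|^2$ on $\mathcal S$. At $n=N$, every $R^np_i=\pm p_i$. Thus $v^\top\Sigma_Nv\ge c^2\sigma^2\|v\|^2$ on $\mathcal S$, and $s_{\mathcal S}\le\mu/(c\sigma)$.

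Choose $\mu$ large, then $\sigma$ large. World $N$ is reached after $N-1$ operations, proving Proposition 2(a). □

### B.2 Two Operations

**Construction.** The features are outputs $O_0,\dots,O_r\in\mathbb R$ and clocks $C_1,\dots,C_{2r+1}\in\mathbb R^m$. The space $\mathcal S$ retains $O_0,\dots,O_{r-1}$. Put $N=m^{2r+1}$.

Let $P_0=\mu y+\zeta$ and $P_1,\dots,P_r\sim\mathcal N(0,\sigma^2)$. The source has

$$O_0=P_0,\qquad C_i=P_{\lfloor i/2\rfloor}R_ip+\xi_i.$$

Here $\zeta$, the $\xi_i$ and $O_1,\dots,O_r$ are standard Gaussian. These variables, $P_1,\dots,P_r$ and $y$ are independent. The source covariance is positive definite. There are two operations.

- *Tick* replaces each $C_i$ by $R_iC_i$ and keeps the outputs.
- *Read* sets $O_j=p^\top C_{2j+1}+p^\top C_{2j+2}$ for $j<r$, and $O_r=p^\top C_{2r+1}$. It replaces all clocks by fresh standard noise.

Both satisfy $TT^\top+\Gamma\succ0$.

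**Sufficiency below length $N$.** Without a read, the other features are independent of $y$ given $O_0$. After two or more reads, all features are independent of $y$. In both cases $\mathcal S$ is sufficient.

Now suppose there is exactly one read, at step $n$. The clocks are then independent standard noise, so later ticks do not change the distribution. With $a_i=p^\top R_i^np$, the outputs are

$$O_j=a_{2j+1}P_j+a_{2j+2}P_{j+1}+\nu_j\quad(j<r),\qquad O_r=a_{2r+1}P_r+\nu_r.\tag{9}$$

The $\nu_j$ are independent centered Gaussians, with variance $2$ for $j<r$ and $1$ for $j=r$. The coefficients $a_1,\dots,a_{2r+1}$ label the successive edges of the path

$$P_0-O_0-P_1-O_1-\cdots-P_r-O_r.$$

If $n<N$, Lemma 3 makes some $a_i$ zero, cutting this path. The outputs beyond the cut include $O_r$. They are jointly independent of $y$ and the outputs before the cut. The posterior therefore depends only on coordinates in $\mathcal S$.

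**Collapse at $n=N$.** Now every $a_i=\pm1$. A signed sum of all outputs cancels $P_1,\dots,P_r$ and equals $P_0+\sum_j\pm\nu_j$. Hence $\mathcal A^*\ge\Phi(\mu/\sqrt{r+1})$.

The retained outputs contain the independent term $A(P_1,\dots,P_r)^\top$, where $A$ is bidiagonal with diagonal entries $\pm1$. Their covariance is at least $\sigma^2AA^\top$, so $s_{\mathcal S}\le\mu\|A^{-1}\|/\sigma$. Choosing $\mu$ and then $\sigma$ large proves Proposition 2(b). □

**Deriving Equation 4.** In (a), $d\le r(m+1)\le3rm/2$ and $m^r-1\ge(m/2)^r$. In (b), $d\le(m+1)(2r+1)+r\le5rm$. These give the lower bounds.

For the upper bounds, Vandermonde's identity gives $\binom d{k+1}\binom dk\le\binom{2d}{2k+1}$. Apply $\sum_{j\le k}\binom nj\le(\mathrm en/k)^k$ and $d\le\frac12\binom{2d}r$ to Equation 3.

### B.3 Proof of Corollary 1

Deciding whether given deterministic finite automata accept a common word is PSPACE-complete (Kozen, 1977). Repeat automata so that there are $2r+1\ge3$ of them. Modify Appendix B.2 as follows, with $\mu=\sigma=1$.

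Clock $i$ has one coordinate per state of automaton $i$. In the source, the indicator of its start state replaces $R_ip$. Each letter gives a tick that applies the transition matrices and adds standard noise to the clocks. The read uses the indicators of accepting states in place of $p$, and adds standard noise to the outputs.

After a word and a first read, Equation 9 holds with independent centered $\nu_j$. Now $a_i$ is $1$ if automaton $i$ accepts the word and $0$ otherwise. If no word is accepted by all automata, the preceding case analysis proves sufficiency for every chain.

If all automata accept some word, the resulting output covariance is tridiagonal with subdiagonal entries $1$. The mean contrast is the first basis vector, so Lemma 2 gives failure. Since PSPACE is closed under complement, the claim follows. □

## C Proof of the Separation Between Rules and Moments

**Part (a).** Each operation acts linearly on $(1,\theta,\Sigma)$, which lies in a space of dimension $D=1+d(d+3)/2$. Let $V_j$ be the span of these vectors at lengths at most $j$. Once $V_j=V_{j+1}$, this space is invariant under all operations. Hence $V_{D-1}$ is invariant. Memory of depth $D$ gives every operation's action on a spanning set of $V_{D-1}$, and so determines all moments.

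**Part (b).** Take two systems with the same rule memory, and run them independently side by side with a common label. The combined system has dimension $2d$ and slopes $(\beta_w,\beta'_w)$. The two rules agree exactly when the $d$-dimensional space $\{(v,v)\}$ is sufficient. Equation 3 gives $H_{\rm all}(2d,d)<16^d$, so they agree on every chain.

**Part (c): the family.** Use Appendix B.2 with $m=2$ and $r=\lfloor d/10\rfloor$. Replace $O_r$ by a block $V\in\mathbb R^q$, where $q=d-5r-2\ge d/2-2$. This block starts as independent standard noise. For an unknown unit vector $u\in\mathbb R^q$, the read sets

$$V=u\,p^\top C_{2r+1}+\sqrt{1+\sigma^2}\,(I-uu^\top)\xi,$$

with fresh standard $\xi$.

On chains shorter than $N$, the earlier case analysis shows that the posterior ignores $V$. The law of the other features does not involve $u$. All members therefore have the same rule memory. The specified chain is $N-1$ ticks followed by a read. There $u^\top V$ is the former $O_r$, so $\mathcal A^*\ge\Phi(\mu/\sqrt{r+1})$. Fix $\mu$ to make this at least $1-\varepsilon$.

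**Part (c): the label bound.** On the specified chain, the clocks are independent noise and can be ignored. We can realize the remaining features using

$$V=\sigma G+\xi',\qquad P_r=a_{2r+1}\sigma\,u^\top G,\qquad P_j=\sigma\eta_j\quad(1\le j<r),$$

where $G,\xi'\in\mathbb R^q$ and the $\eta_j$ are independent standard Gaussians. An observation divided by $\sigma$ then equals $W+\Delta_y/\sigma$, where

$$W=\big(A(\eta_1,\dots,\eta_{r-1},a_{2r+1}u^\top G)^\top,\;G\big).$$

The term $\Delta_y$ collects $P_0$, $\nu_0,\dots,\nu_{r-1}$ and $\xi'$. Its law does not depend on $\sigma$, and it is independent of $(u,W)$.

Draw $u$ uniformly from the sphere. Consider $n\le d/2-5$ support examples with any fixed labels, followed by one positive and one negative test example. Since $n+2\le q-1$, their vectors $G_1,\dots,G_{n+2}$ are almost surely linearly independent and span a proper subspace. The projection of $u$ onto a proper subspace has a density. Thus $(u^\top G_i)_i$ has a density given $(G_i)_i$. Because $A$ is invertible, $(W_1,\dots,W_{n+2})$ has a joint density $h$.

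Let $\Delta$ stack the terms $\Delta_{y_i}$. The total variation distance between $h$ and the law of the rescaled observations is at most

$$\tfrac12\,\mathbb E\,\|h(\cdot-\Delta/\sigma)-h\|_{1}.$$

This tends to zero as $\sigma\to\infty$, by continuity of translation in $L^1$ and dominated convergence. Choose $\sigma$ to make it at most $\varepsilon$ for all of the finitely many support sizes and label patterns.

Under $h$, the two test examples are exchangeable given the support. Any learner ranks them correctly with probability exactly $\frac12$, counting ties as one half. Its true expected AUROC, averaged over $u$, is therefore at most $\frac12+\varepsilon$. The same bound holds for some $u$. □

## D Tunable Systems

### D.1 The Upper Bound

Call a strength $t$ *regular* for family $e$ if $\det T_e(t)\ne0$. Zero is regular, so by analyticity all but finitely many strengths are regular.

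A schedule $\pi$ is a finite sequence of families. Let $\mathcal I_\pi$ be the ideal of real polynomials in the $2rd$ entries of $Z$ that vanish at $Z_w$ (Equation 6) for every chain $w$ on $\pi$ with regular strengths.

This ideal is prime. Indeed, suppose $f_1f_2\in\mathcal I_\pi$. Multiplying each $f_i(Z_w)$ by a power of $\det T_w$ gives an analytic function of the strengths on the whole cube. The product of these two functions vanishes identically, so one of them does.

Since $M_e(0)=I$, we have $\mathcal I_{e\pi}\subseteq\mathcal I_\pi$. Starting from the empty schedule, prepend a family whenever doing so strictly shrinks the ideal. A chain of prime ideals in a polynomial ring with $2rd$ variables has at most $2rd$ strict inclusions. We therefore reach a schedule $\pi$ of length at most $2rd$ with $\mathcal I_{e\pi}=\mathcal I_\pi$ for every $e$.

For $f\in\mathcal I_\pi$ and regular $t$, the polynomial $Z\mapsto f(M_e(t)Z)$ then belongs to $\mathcal I_\pi$. Iterate this along any chain $w$ with regular strengths. Evaluating at $Z_\emptyset$, which arises on $\pi$ with all strengths zero, gives $f(Z_w)=0$.

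If $\mathcal S$ is sufficient up to length $2rd$, the maximal minors of Equation 7 belong to $\mathcal I_\pi$. Hence $\mathcal S$ is sufficient on every chain with regular strengths. The slope is continuous in the strengths, which covers all remaining chains. □

### D.2 The Lower Bound

Using $t\Gamma_j$ in the noise example of Appendix A.4 gives $H_{\rm tun}\ge r$.

For the other bound, put $k=d-r$. Take $\theta=p_0$, $\Sigma=I+p_kp_k^\top$ and $\mathcal S=\operatorname{span}(p_0,p_{k+1},\dots,p_{d-1})$. For $1\le j\le k$, define

$$T_j(t)=(1-t/2)I+(t/2)\,p_{j-1}p_j^\top,\qquad\Gamma_j(t)=I-T_j(t)T_j(t)^\top.$$

These are valid operations because $\|T_j(t)\|\le1$. After any chain, $\theta_w=cp_0$ with $c>0$, and $\Sigma_w=I+bb^\top$ with $b=T_wp_k$ and $b_k>0$. Thus

$$\beta_w=c\Big(p_0-\frac{b_0\,b}{1+\|b\|^2}\Big).$$

This lies in $\mathcal S$ exactly when $b_0=0$. The coordinate $b_0$ is positive exactly when families $k,k-1,\dots,1$ occur in that order with positive strengths. The shortest failing chain has length $k$. □

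### D.3 Proof of Corollary 2

Fix a source $g$. Let $W_g$ be the span of its slopes over all strengths on the cyclic schedule. Suppose the slopes drawn so far span a proper subspace of $W_g$. Choose a linear functional that vanishes on this subspace but not on $W_g$. Its value on the slope is a nonzero analytic function of the strengths, so it is almost surely nonzero on the next draw. The $r+1$ draws therefore span a space of dimension $\min\{r+1,\dim W_g\}$ almost surely.

If $\dim\widehat{\mathcal S}\le r$, the draws for each source span $W_g$. Every chain of length at most $2rd$ arises on the schedule by setting the other strengths to zero. Proposition 4 then shows that $W_g$ is sufficient for every chain from $g$; the case $W_g=0$ is immediate. Hence $\widehat{\mathcal S}=\sum_gW_g$ is sufficient for all worlds.

Any space sufficient for all worlds contains every drawn slope, and so contains $\widehat{\mathcal S}$. This proves both minimality and the conclusion when $\dim\widehat{\mathcal S}>r$. □
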